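# A Short Proof of the Greedy Bounds for Spider Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Santis, Gargano, Hammar, Negro, and Vaccaro gave greedy approximation algorithms for two problems on covering a family $\mathfrak D$ of vertex sets of a digraph by spiders. The ratios are $2$ for the Maximum Spider Problem and $\log_2|\mathfrak D|+1$ for the Spider Cover Problem. We give a short, self-contained proof of both bounds, whose only graph-theoretic tool is splitting a set of arcs into paths. Applied to the symmetric difference of two spiders, this shows that the greedy spider covers at least as many sets as any other spider could add to it. The first bound follows at once. The second follows by simply repeating the greedy algorithm, with no auxiliary digraph and no search for the optimum value. If a cover by $k$ spiders exists and $\mathfrak D\neq\emptyset$, this procedure uses at most $1+\ln|\mathfrak D|/\ln(1+1/k)$ spiders, which implies the original bound and improves it for $k\ge2$.

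## 1. Introduction

Let $G=(V,E)$ be a finite digraph and let $s\in V$. A *spider* is a possibly empty collection of arc-disjoint directed paths, its *legs*, that start at $s$ and end at distinct vertices other than $s$, its *terminals*. Let $\mathfrak D$ be a family of subsets of $V\setminus\{s\}$, which we call *groups*. A spider *covers* each group that contains one of its terminals. De Santis et al. [1] posed the following two problems.

*Maximum Spider Problem (MSP)*

Given $\langle G,s,\mathfrak D\rangle$, find a spider that covers as many groups as possible.

*Spider Cover Problem (SCP)*

Given $\langle G,s,\mathfrak D\rangle$, cover all the groups with as few spiders as possible. For this problem we always assume that $\mathfrak D\ne\emptyset$ and that a cover exists.

### 1.1. Motivations

Several covering problems arise from particular choices of $G$. Suppose, for example, that a collection of sets is partitioned into classes. Join $s$ to one vertex per class, and join that vertex to one vertex per set in the class. For each ground element, form the group of the sets containing it. A spider then selects at most one set from each class. The MSP becomes a case of Maximum Coverage with Group Budget Constraints [2], and the SCP becomes Set Cover with Group Budgets [2–4]. In general digraphs, assigning one wavelength to each spider relates the SCP to multicasting in optical networks [1, 3].

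### 1.2. Our Results and Their Relation to Earlier Work

The proof in [1] has three stages. Augmenting paths in a flow network show that the terminal sets of spiders form a matroid. The theorem on greedy submodular maximization over a matroid [5] then gives the ratio $2$. Finally, for the SCP, the greedy algorithm is run on digraphs built from many copies of $G$, and each iteration searches for the right number of copies. We obtain the following.

(1) We prove the ratio $2$ for the same algorithm as in [1] (Theorem 2.5). We split the symmetric difference of the greedy spider and a competing spider into paths, and keep *all* of these paths. They directly pair each new terminal of the competitor with a greedy step that pays for it. The augmenting path theorem, the matroid axioms, and the theorem of [5] are not needed. Our one tool, Lemma 2.1, is already implicit in [1], where flows are turned into spiders.

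(2) We prove the ratio $\log_2|\mathfrak D|+1$, and a sharper bound, for plain repetition of the greedy algorithm on $G$ itself (Theorem 3.1). One inequality replaces the whole third stage. For completeness, we also recover the guarantee for the particular cover algorithm of [1] (Proposition 3.2).

The ingredients have a long history. Path decomposition and the comparison of two flows through their difference are classical [6]. The matroid in [1] is a gammoid [7], and our pairing is a concrete form of Brualdi's exchange bijection [8]; stronger exchange properties of gammoids appear in [9]. Charging to greedy steps goes back to [5], and Lemma 2.4 is known for general matroids [10, Lemma 3.2].

The closest result to (2) that we know is due to Feldman and Kuhnle [11, Theorem 4.35]. They repeat the matroid greedy algorithm $\lceil\log_2(1/\varepsilon)\rceil$ times to obtain a $1-\varepsilon$ fraction of the value of the best *single* independent set. We compare each round with all $k$ spiders of an optimal cover at once, and so we never form a union of $k$ matroids. Our contribution is this direct route and the resulting bound. No proof below depends on a cited result.

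## 2. The Greedy Algorithm for the Maximum Spider Problem

Call $X\subseteq V\setminus\{s\}$ *reachable* if it is the set of terminals of a spider. Since legs can be discarded, subsets of reachable sets are reachable. Let $C(X)$ count the groups that meet $X$, and let $C(Y\mid X)$ count those that meet $Y$ but not $X$. We write $C(y\mid X)$ for $C(\{y\}\mid X)$. A vertex $y\notin X\cup\{s\}$ is a *candidate* for $X$ if $X\cup\{y\}$ is reachable. The algorithm of [1] is as follows, with ties broken arbitrarily.

> **Algorithm 1:** MAX_SP$(G,s,\mathfrak D)$
>
> (1) Start with $X=\emptyset$.
>
> (2) While $X$ has a candidate, add to $X$ a candidate $x$ that maximizes $C(x\mid X)$.
>
> (3) Return $X$ and a spider with terminal set $X$.

For a set $F$ of arcs, the *excess* $e_F(v)$ is the number of arcs of $F$ entering $v$ minus the number leaving $v$. The excesses sum to zero. The arc set of a spider has excess $1$ at each terminal and excess $0$ at every other vertex except $s$.

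**Lemma 2.1.** *In any finite set $F$ of arcs one can find, in polynomial time, arc-disjoint paths such that exactly $\max\{e_F(v),0\}$ of them end at $v$ and exactly $\max\{-e_F(v),0\}$ start at $v$, for every vertex $v$.*

*Proof.* If all excesses vanish, take no paths. Otherwise start at a vertex $u$ of negative excess, and walk along unused arcs until a vertex $v$ of positive excess is met. The walk cannot get stuck earlier, because $u$ has more outgoing than incoming arcs, and each other vertex before $v$ has at least as many. Hence $F$ contains a path from $u$ to $v$. Removing it moves the excesses of $u$ and $v$ one unit toward zero and changes no other excess. Repeat. □

For $A\subseteq E$, let $G_A$ be $G$ with the arcs of $A$ reversed. Arcs keep their names, even if parallel arcs arise. For any $B\subseteq E$, the arcs of $B\setminus A$ keep their direction and those of $A\setminus B$ are reversed, so

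$$\text{the set } A\,\triangle\,B,\text{ oriented as in } G_A,\text{ has excess } e_B-e_A. \tag{2.1}$$

The next lemma reads this identity in both directions.

**Lemma 2.2.** *Let $A$ be the arc set of a spider with terminal set $X$.*

*(a) If $G_A$ has a path from $x\in X\cup\{s\}$ to $y\notin X\cup\{s\}$, then $(X\setminus\{x\})\cup\{y\}$ is reachable.*

*(b) If $Y$ is reachable, then for each $y\in Y\setminus X$ there is a path $P_y$ in $G_A$ that ends at $y$ and starts in $(X\setminus Y)\cup\{s\}$. These paths can be chosen so that no two start at the same vertex of $X\setminus Y$.*

*Proof.* (a) Let $P$ be the arc set of the path and put $B=A\,\triangle\,P$, so that $A\,\triangle\,B=P$. By (2.1), $e_B$ is obtained from $e_A$ by adding $1$ at $y$ and subtracting $1$ at $x$. Away from $s$, therefore, $e_B$ is $1$ on $(X\setminus\{x\})\cup\{y\}$ and $0$ elsewhere. Lemma 2.1, applied to $B$ in $G$, gives the spider.

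(b) Let $B$ be the arc set of a spider with terminal set $Y$. Away from $s$, the excess $e_B-e_A$ is $1$ on $Y\setminus X$, is $-1$ on $X\setminus Y$, and is $0$ elsewhere. Apply Lemma 2.1 to $A\,\triangle\,B$ in $G_A$, and keep the paths that end in $Y\setminus X$. □

**Lemma 2.3.** MAX_SP *can be run in polynomial time.*

*Proof.* Maintain a spider with terminal set $X$, and let $A$ be its arc set. A vertex $y\notin X\cup\{s\}$ is a candidate exactly when $G_A$ has a path from $s$ to $y$. Indeed, such a path suffices by Lemma 2.2(a), and it is necessary by Lemma 2.2(b) with $Y=X\cup\{y\}$. Thus one graph search lists all the candidates, and the proof of (a) constructs the next spider. There are fewer than $|V|$ steps. □

Both approximation bounds come from the following inequality.

**Lemma 2.4.** *If* MAX_SP *returns $X$, then $C(Y\mid X)\le C(X)$ for every reachable set $Y$.*

*Proof.* Let $x_1,\dots,x_m$ be the vertices of $X$ in the order chosen, and put $X_i=\{x_1,\dots,x_i\}$. Take the paths $P_y$, $y\in Y\setminus X$, of Lemma 2.2(b). None starts at $s$, since by Lemma 2.2(a) its end would be a candidate for $X$. So each $P_y$ starts at some $x_i$, and different vertices $y$ give different indices $i$.

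By Lemma 2.2(a), the set $(X\setminus\{x_i\})\cup\{y\}$ is reachable, and hence so is its subset $X_{i-1}\cup\{y\}$. Thus $y$ was a candidate when $x_i$ was chosen, which gives

$$C(y\mid X)\le C(y\mid X_{i-1})\le C(x_i\mid X_{i-1}).$$

Summing over $y$, and using each index at most once, we get

$$C(Y\mid X)\le\sum_{y\in Y\setminus X}C(y\mid X)\le\sum_{i=1}^m C(x_i\mid X_{i-1})=C(X). \qquad\square$$

**Theorem 2.5.** MAX_SP *runs in polynomial time and covers at least half as many groups as an optimal spider.*

*Proof.* Lemma 2.3 gives the running time. If $Y$ is the terminal set of an optimal spider, then $C(Y)\le C(X)+C(Y\mid X)\le 2C(X)$ by Lemma 2.4. □

## 3. The Spider Cover Problem

In this section $n=|\mathfrak D|\ge1$, and $k$ is the number of spiders in an optimal cover.

### 3.1. Repeating the Greedy Algorithm

> **Algorithm 2:** REPEAT_SP$(G,s,\mathfrak D)$
>
> (1) Start with $\Delta=\mathfrak D$.
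>
> (2) While $\Delta\ne\emptyset$, output the spider returned by MAX_SP$(G,s,\Delta)$ and delete from $\Delta$ the groups that it covers.

**Theorem 3.1.** REPEAT_SP *runs in polynomial time and covers $\mathfrak D$ with $t$ spiders, where*

$$t\le 1+\frac{\ln n}{\ln(1+1/k)}\le k(\log_2 n+1).$$

*Proof.* Let $u_j$ be the number of groups still uncovered after round $j$, with $u_0=n$. Round $j$ covers $u_{j-1}-u_j$ new groups. By Lemma 2.4, applied to the family $\Delta$ of that round, any one spider covers at most $u_{j-1}-u_j$ of the $u_j$ groups left over. The $k$ optimal spiders cover all of them, so

$$u_j\le k\,(u_{j-1}-u_j),\qquad\text{that is,}\qquad u_j\le\frac{u_{j-1}}{1+1/k}. \tag{3.1}$$

In particular, the algorithm stops within $n$ rounds. Some group is uncovered before the last round, so $1\le u_{t-1}\le n(1+1/k)^{-(t-1)}$. This is the first inequality. The second follows from $(1+1/k)^k\ge2$ and $k\ge1$. □

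### 3.2. The Original Cover Algorithm

Theorem 3.1 already establishes the approximation ratio for the SCP. However, Theorem 3.3 of [1] is worded for a specific algorithm, SP_COV. We check that this statement also follows from Theorem 2.5, using the argument of [1].

The digraph $H_w$ consists of a root $z$, of $w$ disjoint copies of $G-s$, and of a sink $\hat v$ for each vertex $v$ that lies in a group. For each arc $(s,v)$ of $G$, a separate path of length two joins $z$ to each copy of $v$. Each sink $\hat v$ receives an arc from every copy of $v$. A group $D$ is represented by $\{\hat v:v\in D\}$.

Consider a spider of $H_w$ centered at $z$. Each leg ending at a sink runs through exactly one copy, and the legs in each copy project to a spider of $G$. This gives $w$ spiders of $G$ that cover the same groups. Conversely, given $w$ spiders of $G$, keep one leg for each terminal that lies in a group, and route the remaining legs of the $i$th spider through the $i$th copy to their sinks. This gives one spider of $H_w$ that covers the same groups.

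While the family $\Delta$ of uncovered groups is nonempty, SP_COV finds the least $w\le|\Delta|$ for which MAX_SP on $H_w$ covers at least half of $\Delta$. It then outputs the $w$ projected spiders.

**Proposition 3.2.** SP_COV *uses at most $k(\log_2 n+1)$ spiders.*

*Proof.* For every $w\ge\min\{k,|\Delta|\}$, some $w$ spiders of $G$ cover $\Delta$. One spider of $H_w$ therefore covers $\Delta$, and MAX_SP covers at least half of it by Theorem 2.5. So the chosen $w$ is at most $k$, even if it is found by binary search. Each iteration at least halves $|\Delta|$, so there are at most $\log_2n+1$ iterations. □

## 4. Final Comments

It matters that Lemma 2.4 is stronger than the ratio $2$. That ratio alone would give only $u_j\le(1-\frac1{2k})u_{j-1}$ in place of (3.1). This leads to about $2k\ln n$ spiders, which is too weak for the desired bound. On the other hand, convexity gives $\ln(1+1/k)=\int_k^{k+1}dx/x\ge 1/(k+\frac12)$, so Theorem 3.1 yields

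$$t\le 1+\left(k+\tfrac12\right)\ln n .$$

As $k$ grows, the coefficient of $\ln n$ in the approximation ratio thus tends to $1$, compared with $1/\ln2\approx1.44$ in [1].

Our bounds concern the greedy algorithms, and we do not claim that they are the best achievable in polynomial time. For the MSP, the more involved randomized algorithm of [12] attains the ratio $e/(e-1)$ in expectation.

## References

[1] F. De Santis, L. Gargano, M. Hammar, A. Negro, and U. Vaccaro, "Spider covers and their applications," *ISRN Discrete Mathematics*, vol. 2012, Article ID 347430, 2012.

[2] C. Chekuri and A. Kumar, "Maximum coverage problem with group budget constraints and applications," in *Proceedings of APPROX 2004*, vol. 3122 of *Lecture Notes in Computer Science*, pp. 72–83, 2004.

[3] L. Gargano, A. A. Rescigno, and U. Vaccaro, "Multicasting to groups in optical networks and related combinatorial optimization problems," in *Proceedings of IPDPS 2003*, 2003.

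[4] M. Elkin and G. Kortsarz, "An approximation algorithm for the directed telephone multicast problem," *Algorithmica*, vol. 45, no. 4, pp. 569–583, 2006.

[5] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Mathematical Programming Study*, vol. 8, pp. 73–87, 1978.

[6] L. R. Ford, Jr. and D. R. Fulkerson, *Flows in Networks*, Princeton University Press, 1962.

[7] H. Perfect, "Applications of Menger's graph theorem," *Journal of Mathematical Analysis and Applications*, vol. 22, pp. 96–111, 1968.

[8] R. A. Brualdi, "Comments on bases in dependence structures," *Bulletin of the Australian Mathematical Society*, vol. 1, pp. 161–167, 1969.

[9] R. A. Brualdi, "Induced matroids," *Proceedings of the American Mathematical Society*, vol. 29, no. 2, pp. 213–221, 1971.

[10] A. Gupta, A. Roth, G. Schoenebeck, and K. Talwar, "Constrained non-monotone submodular maximization: offline and secretary algorithms," arXiv:1003.1517, 2010.

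[11] M. Feldman and A. Kuhnle, "Bicriteria submodular maximization," arXiv:2507.10248, 2025.

[12] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM Journal on Computing*, vol. 40, no. 6, pp. 1740–1766, 2011.
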